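# Tails Survive Interference: The Cook–Derrida Formula and Scaling Laws for Sparse Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiply independent $N\times N$ random matrices with $K$ nonzero entries per row. Cook and Derrida predicted in 1990 that the top Lyapunov exponent converges, as $N\to\infty$, to an explicit formula with three phases. We prove this for real or complex entries, under moment and anti-concentration conditions. The proof borrows an idea from the theory of model collapse. Each multiplication resamples the previous generation, and resampling cuts the tail at probability about $1/N$. We show that, above this cut, cancellation between entries costs nothing to first order. For symmetric real entries we also find the exact leading correction in $N$. Depending on the law of the entries, it has order $1/\log^2N$, $N^{-(\beta-1)}$ for a tail index $\beta\in(1,2)$, $(\log N)/N$, or $1/N$.

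## 1 Introduction

Long products of large random matrices describe how perturbations grow in chaotic systems and how signals pass through deep networks. Often each unit interacts with only a few others, so the matrices are sparse. The growth rate of dense products is well understood, because a law of large numbers operates within each row. Sparse rows have no such averaging.

**Sparse Products.** Cook & Derrida (1990) proposed a formula for the sparse case by analogy with polymers on a tree. The analogy is exact only for $O(\log N)$ factors, after which paths meet, whereas the Lyapunov exponent sends the number of factors to infinity first. Signed entries add a second difficulty: discarding paths can increase a sum, so the usual comparison arguments fail.

**Tail Cutting.** Dohmatob, Feng, Yang, Charton & Kempe (2024) study models trained on the output of their predecessors. They observe that a generation of $N$ samples loses the outcomes of probability below about $1/N$. For heavy-tailed data this adds a term to the scaling law, and they argue that these terms accumulate linearly over generations.

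A sparse product is a loop of the same kind, since each coordinate is built from $K$ samples of the previous vector. A loss that accumulates linearly in the logarithm of the norm is a shift of the Lyapunov exponent. This suggests a question.

> *Is the cut tail all that a sparse product loses relative to the tree, even when its entries can cancel?*

**Summary of Main Contributions.** Let $\gamma_N$ be the top Lyapunov exponent and $\gamma_\infty$ the Cook–Derrida value.

***(1) The Cook–Derrida Formula.*** We prove $\gamma_N\to\gamma_\infty$ in all three phases and on their boundaries (Theorem 2.3). The modulus and argument of an entry may be dependent.

***(2) A Logarithmic Scaling Law.*** For symmetric entries in the frozen phase, $\gamma_\infty-\gamma_N\sim C/\log^2N$ with an explicit constant. The constant drops by a factor of four at the phase boundary (Theorem 3.1).

***(3) A Power Scaling Law.*** For all other symmetric real entries, the tree produces a mean-one variable $Y$, and
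$$\gamma_\infty-\gamma_N\asymp \mathbb E\,[Y\min(1,Y/N)].$$
This is the mass that $Y$ loses under a soft cut at $N$. We also determine the constants (Theorem 3.2).

**Related Work.** Dense products were analyzed by Cohen & Newman (1984), Isopi & Newman (1992) and Hanin & Nica (2020), and dense positive products by Comets et al. (2019).

The closest work is that of Derrida, Evans & Speer (1993). They proved the three-phase formula on the tree for weights with independent modulus and argument, a hypothesis later weakened by Medina-Espinosa and Moreno Flores. The resampling loop is known as population dynamics, and Olvera-Cravioto (2019) proves its convergence over a fixed number of generations. Neither result controls the Lyapunov exponent, and we know of no published proof of the matrix formula.

The cutoff heuristic for fronts, with its sine profile and $1/\log^2N$ correction, is due to Brunet & Derrida (1997, 1999). It was proved for certain monotone systems by Bérard & Gouéré (2010) and Mueller et al. (2011). For other positive systems, power-law corrections were predicted by Birzu et al. (2018), and a critical factor of four appears in Brunet & Derrida (2026). Our treatment of a Laplace transform as a front follows Derrida & Spohn (1988).

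## 2 A Self-Consuming Model of Matrix Products

Fix $K\ge2$ and a complex random variable $A$. Define i.i.d. matrices $M_t$ by
$$(M_tz)(i)=\sum_{j=1}^K A_{t,i,j}\,z(I_{t,i,j}),\qquad 1\le i\le N .$$
The weights $A_{t,i,j}$ are copies of $A$, the *parents* $I_{t,i,j}$ are uniform on $\{1,\dots,N\}$, and all are independent. Put $P_t=M_t\cdots M_1$ and $Z_t=P_tZ_0$. Given the past $\mathcal F_t$, the coordinates of $Z_{t+1}$ are i.i.d. We assume throughout:

- **(H1)** $\mathbb E|A|^s<\infty$ for every $s>0$.
- **(H2)** $\sup_{z\in\mathbb C}\mathbb E|A-z|^{-\delta}<\infty$ for some $\delta>0$.

Condition (H2) holds if $A$ has a bounded density on $\mathbb R$, on $\mathbb C$, or on a circle. Some such condition is needed: for $K=2$ and $A=\pm1$, the matrix $M_t$ vanishes with positive probability.

By Furstenberg & Kesten (1960), almost surely
$$\gamma_N:=\lim_t \tfrac1t\log\|P_t\|=\lim_t\tfrac1t\mathbb E\log\|P_t\|=\inf_t\tfrac1t\mathbb E\log\|P_t\| .$$

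Let $\psi(s)=\log (K\mathbb E|A|^s)$. Let $s_*$ be the minimizer of $\psi(s)/s$ on $(0,\infty)$, with $s_*=\infty$ if there is none, and put $s_0=\min(s_*,2)$. We call $A$ *symmetric* if $A$ and $-A$ have the same law.

We write $L=\log N$ and take $N$ large. Constants $C,c>0$ depend only on $K$ and the law of $A$. Multiplying $A$ by $r$ adds $\log|r|$ to $\gamma_N$, and our constants are uniform for $|r|$ in compact subsets of $(0,\infty)$.

### 2.1 What Does a Finite Generation Lose?

Set $b=2/s_0\ge1$ and $\xi=s_0\log|A|$. We track a smoothed empirical tail $U_t$ and its linearized evolution $\mathcal S$:
$$U_t(x)=\frac1N\sum_{i=1}^N\Big(1-\exp\big(-e^{-bx}|Z_t(i)|^2\big)\Big),\qquad \mathcal Sf(x)=K\,\mathbb Ef(x-\xi).$$
Whatever the vector $Z_t$,
$$U_t(x)\text{ is nonincreasing},\qquad e^{bx}U_t(x)\text{ is nondecreasing}.\tag{1}$$

**Lemma 2.1 (Tails Survive Interference).** *For every $x$,*
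$$\mathbb E[U_{t+1}(x)\mid\mathcal F_t]\ \ge\ \mathcal SU_t(x)-C\big(\mathcal SU_t(x)\big)^2 .$$
*If $A$ is symmetric, the left side is also at most $\mathcal SU_t(x)$.*

Thus cancellation can thin the tail only at second order. Sampling preserves this inequality down to probabilities near $1/N$, and beyond that point we keep only (1).

**Lemma 2.2 (Tail Cutting).** *Let $w$ be continuous on an interval $[x_1,x_2]$ of length at most $L$. Extend it by $w(x_1)$ on the left and by $w(x_2)e^{-b(x-x_2)}$ on the right. Suppose $w(x_1)\ge L^{-8}$ and, on $[x_1,x_2]$,*
$$L^{20}/N\le w\le L^{-6},\qquad \mathcal Sw\ge(1-L^{-6})\,w .$$
*Then $\gamma_N\ge -CL^{-4}$.*

### 2.2 The Limit of Large Matrices

**Theorem 2.3 (The Cook–Derrida Formula).** *Under (H1) and (H2),*
$$\lim_{N\to\infty}\gamma_N=\gamma_\infty:=\begin{cases}\psi(s_*)/s_*, & s_*\le1,\\[2pt] \max\{\log(K|\mathbb EA|),\ \psi(s_*)/s_*\}, & 1<s_*\le2,\\[2pt] \max\{\log(K|\mathbb EA|),\ \psi(2)/2\}, & s_*>2 .\end{cases}$$

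The three values correspond to three phases. Paths add coherently at rate $\log(K|\mathbb EA|)$ and incoherently at rate $\psi(2)/2$. In the *frozen* phase the largest paths dominate, at rate $\psi(s_*)/s_*$. The theorem also holds if the $K$ positions in a row are required to be distinct. Proofs are in Appendix A.

## 3 Scaling Laws in the Matrix Size

For symmetric entries $\mathbb EA=0$, so $\gamma_\infty=\psi(s_0)/s_0$. Here we can compute the cost of the cut exactly.

### 3.1 A Logarithmic Law

**Theorem 3.1 (Frozen and Critical Scaling).** *Let $A$ be symmetric with $s_*\le2$. Put $\chi=1$ if $s_*<2$ and $\chi=1/4$ if $s_*=2$. Then*
$$\gamma_\infty-\gamma_N=\chi\,\frac{\pi^2s_*\psi''(s_*)}{2\log^2N}+O\Big(\frac{\log\log N}{\log^3N}\Big).$$

So the lower bound obtained from Lemma 2.2 has the correct leading constant. The proof is in Appendix B.

### 3.2 A Power Law

Now let $A$ be real and symmetric with $s_*>2$. Normalize $K\mathbb EA^2=1$, so that $\gamma_\infty=0$ and $\psi'(2)<0$. Define the tail index and the kurtosis
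$$\beta=\sup\{p:\psi(2p)<0\}\in(1,\infty],\qquad \kappa=K^2\,\mathbb EA^4 .$$
Then $\beta>2$ exactly when $\kappa<K$, and $\beta=2$ exactly when $\kappa=K$.

Let $Y,Y'\ge0$ be the mean-one solutions of
$$Y\overset d=\sum_{j=1}^KA_j^2Y_j,\qquad Y'\overset d=\sum_{j=1}^{\Pi}A_j^2Y'_j,\qquad \Pi\sim\mathrm{Poisson}(K),$$
with independent variables on the right. For $\beta\le2$ put
$$g=\mathbb E\Big[\Big(\sum_{j\le K}A_j^2Y_j\Big)^\beta-\sum_{j\le K}(A_j^2Y_j)^\beta\Big],$$
and define $g'$ in the same way from $\Pi$ and $Y'$. Both are positive and finite. Let $G$ be a standard real Gaussian.

**Theorem 3.2 (Heavy-Tail Scaling).** *As $N\to\infty$,*
$$\gamma_\infty-\gamma_N\sim\begin{cases}\dfrac{\pi\,g\,g'\,\mathbb E|G|^{2\beta}}{4\beta\,\psi'(2\beta)\sin(\pi(\beta-1))}\;N^{-(\beta-1)}, & 1<\beta<2,\\[12pt] \dfrac{3(K-1)}{8K\psi'(4)}\;\dfrac{\log N}{N}, & \beta=2,\\[12pt] \dfrac{2K+\kappa-3}{4(K-\kappa)}\;\dfrac1N, & \beta>2 .\end{cases}$$

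The entries have all their moments, so the heavy tail behind the first case is created by the product itself. The proof, in Appendix C, writes $\gamma_\infty-\gamma_N$ as an average of one-generation resampling losses.

## 4 Sparse Gaussian Networks

A deep linear network with fan-in $K$ is commonly initialized with weights of variance $1/K$. This preserves the expected squared norm of the signal. The typical norm behaves differently.

**Corollary 4.1.** *Let $A\sim\mathcal N(0,1/K)$, and let $\gamma_E$ be Euler's constant.*

*(A) If $K=2$, then $\gamma_\infty<0$ and $\gamma_\infty-\gamma_N\asymp1/\log^2N$.*

*(B) If $K=3$, then $\gamma_N\sim-\dfrac{\log N}{2(8/3-\gamma_E-\log6)\,N}$.*

*(C) If $K\ge4$, then $\gamma_N\sim-\dfrac{K}{2(K-3)N}$.*

Indeed, $\psi(2)=0$ and $2\psi'(2)=2-\gamma_E-\log(2K)$, which is positive only for $K=2$. Also $\kappa=3$, and $2\psi'(4)=8/3-\gamma_E-\log 6$ when $K=3$.

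At fan-in two, signals therefore decay exponentially with depth at a rate that no width removes. As $K\to\infty$, part (C) approaches the dense Gaussian value $-1/(2N)$.

## 5 Conclusion

Viewing a sparse product as a resampling loop lets us replace comparison of paths by comparison of tails, which remains valid when entries cancel. This proves the Cook–Derrida formula and gives the leading correction for every symmetric real law satisfying (H1) and (H2). We have not determined the corrections for non-symmetric entries, or for complex entries with $s_*>2$.

## References

- Bérard, J., Gouéré, J.-B. (2010). Brunet–Derrida behavior of branching-selection particle systems on the line. *Comm. Math. Phys.* 298.
- Biggins, J. D. (1977). Martingale convergence in the branching random walk. *J. Appl. Probab.* 14.
- Birzu, G., Hallatschek, O., Korolev, K. (2018). Fluctuations uncover a distinct class of traveling waves. *PNAS* 115.
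- Brunet, É., Derrida, B. (1997). Shift in the velocity of a front due to a cutoff. *Phys. Rev. E* 56.
- Brunet, É., Derrida, B. (1999). Microscopic models of traveling wave equations. *Comput. Phys. Commun.* 121–122.
- Brunet, É., Derrida, B. (2026). The flux of particles in a one-dimensional Fleming–Viot process. arXiv:2601.16029.
- Cohen, J., Newman, C. (1984). The stability of large random matrices and their products. *Ann. Probab.* 12.
- Comets, F., Moreno Flores, G., Ramírez, A. (2019). Random polymers on the complete graph. *Bernoulli* 25.
- Cook, J., Derrida, B. (1990). Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. *J. Stat. Phys.* 61.
- Derrida, B., Evans, M., Speer, E. (1993). Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.* 156.
- Derrida, B., Spohn, H. (1988). Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.* 51.
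- Dohmatob, E., Feng, Y., Yang, P., Charton, F., Kempe, J. (2024). A tale of tails: model collapse as a change of scaling laws. *ICML*.
- Furstenberg, H., Kesten, H. (1960). Products of random matrices. *Ann. Math. Statist.* 31.
- Gabetta, E., Toscani, G., Wennberg, B. (1995). Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *J. Stat. Phys.* 81.
- Guivarc'h, Y. (1990). Sur une extension de la notion de loi semi-stable. *Ann. Inst. H. Poincaré Probab. Statist.* 26.
- Hanin, B., Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376.
- Isopi, M., Newman, C. (1992). The triangle law for Lyapunov exponents of large random matrices. *Comm. Math. Phys.* 143.
- Jelenković, P., Olvera-Cravioto, M. (2012). Implicit renewal theory and power tails on trees. *Adv. Appl. Probab.* 44.
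- Kahane, J.-P., Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22.
- Liu, Q. (2001). Asymptotic properties and absolute continuity of laws stable by random weighted mean. *Stochastic Process. Appl.* 95.
- Mueller, C., Mytnik, L., Quastel, J. (2011). Effect of noise on front propagation in reaction-diffusion equations of KPP type. *Invent. Math.* 184.
- Olvera-Cravioto, M. (2019). Convergence of the population dynamics algorithm in the Wasserstein metric. *Electron. J. Probab.* 24.
- von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

## A Proofs for the Cook–Derrida Formula (Section 2)

### A.1 Proof of Lemma 2.1

Condition on $\mathcal F_t$ and put $\lambda=e^{-bx}$. Let $G_2$ be a standard Gaussian vector in $\mathbb R^2=\mathbb C$, so that $e^{-\lambda|z|^2}=\mathbb E\,e^{i\sqrt{2\lambda}\langle G_2,z\rangle}$. Let $f$ be the characteristic function of $AZ_t(I)$, with $I$ uniform, evaluated at $\sqrt{2\lambda}\,G_2$. With $u=1-\operatorname{Re}f$,
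$$\mathbb E\,U_{t+1}(x)=\mathbb E[1-\operatorname{Re}f^K],\qquad \mathcal SU_t(x)=K\,\mathbb Eu .$$

Since $|f|\le1$, we have $|f-1|^2\le2u$. Consequently
$$\operatorname{Re}(f-1)^2\le u^2,\qquad |\operatorname{Re}(f-1)^3|\le8u^2,\qquad |f-1|^k\le2^{k-2}u^2\quad(k\ge4).$$
The binomial theorem gives $1-\operatorname{Re}f^K\ge Ku-Cu^2$. Moreover,
$$1-\cos\big(\sqrt{2\lambda}\langle G_2,z\rangle\big)\le C(1+|G_2|^2)\big(1-e^{-\lambda|z|^2}\big).$$
Hence $u\le C(1+|G_2|^2)\,\mathcal SU_t(x)$, and the lower bound follows.

If $A$ is symmetric, then $f\in[-1,1]$ and $1-f^K\le Ku$. ∎

### A.2 From Finitely Many Generations to the Exponent

**Lemma A.1.** *Let $Z_0=\mathbf 1$. Suppose that, with probability at least $1-\eta$, at least $\sqrt N$ coordinates of $Z_T$ have modulus at least $e^{-CL}$. Then $\gamma_N\ge-C'(L/T+\sqrt\eta+1/N)$.*

*Proof.* Mark those coordinates at time $T$. At later times, mark a coordinate if one of its parents is marked. If the marked fraction is $q$, the next marked count is $\mathrm{Bin}(N,1-(1-q)^K)$.

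For $q\ge N^{-1/2}$, the next fraction is at least $\min(5q/4,1/2)$, except with probability $e^{-c\sqrt N}$. For $q\ge1/2$, the unmarked fraction is at least halved in expectation. So after $r=O(L)$ more generations, a given coordinate is unmarked with probability at most $\eta+N^{-2}$.

Fix a row vector $m$ with $\|m\|_\infty=|m_i|=1$. Follow a line of parents from coordinate $i$ at time $T+r$ to a coordinate $i_T$ at time $T$. Choose the line to end at a marked coordinate if possible, and otherwise always follow the first parent. This choice does not involve the weights after time $T$.

By (H2), for all $x\neq0$ and all $y$,
$$\mathbb E|Ax+y|^{-\delta}\le C|x|^{-\delta},\qquad \mathbb E\log|Ax+y|\ge\log|x|-C.\tag{2}$$
Integrating over the weights on the line, one at a time, gives
$$\mathbb E\log|mZ_{T+r}|\ge\mathbb E\log|Z_T(i_T)|-Cr .$$

The endpoint $i^0$ of the first-parent line is independent of $\mathcal F_T$. Thus (2) gives $\mathbb E|Z_T(i^0)|^{-\delta}\le C^T$, and so $\mathbb E(\log_-|Z_T(i^0)|)^2\le CT^2$. Apply Cauchy–Schwarz on the unmarked event and use $|mZ_{T+r}|\le N\|mP_{T+r}\|_\infty$. This yields
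$$\mathbb E\log\|mP_{T+r}\|_\infty\ge-CL-CT\sqrt{\eta+N^{-2}} .$$
The bound is uniform in $m$. Iterating it over independent blocks of $T+r$ matrices proves the lemma. ∎

### A.3 Proof of Lemma 2.2

Translate $w$ so that $x_2=0$. Take $Z_0=\mathbf 1$, $\epsilon=L^{-6}$ and $T=\lfloor L^5\rfloor$. Then $U_0\ge1/2\ge w$ on $[x_1,x_2]$. By (1), any inequality $U_t\ge qw$ on this interval extends to $\mathbb R$.

Suppose $U_t\ge qw$ with $q\in[1/2,1]$, and put $\mu(x)=\mathbb E[U_{t+1}(x)\mid\mathcal F_t]$. For $x\in[x_1,x_2]$ we have $\mathcal SU_t(x)\ge q(1-\epsilon)w(x)$. The function $\mathcal SU_t$ is continuous and tends to $0$, so it equals this lower bound at some $x'\ge x$. By Lemma 2.1,
$$\mu(x)\ge\mu(x')\ge q(1-C\epsilon)\,w(x).$$

Given $\mathcal F_t$, the variable $U_{t+1}(x)$ is an average of $N$ independent variables in $[0,1]$. Chernoff's bound gives
$$\mathbb P\big(U_{t+1}(x)<(1-\epsilon)\mu(x)\mid\mathcal F_t\big)\le e^{-\epsilon^2N\mu(x)/2}\le e^{-L^8/8}.$$
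Take a union bound over a grid of mesh at most $\epsilon$. Both $U_{t+1}$ and $\mu$ satisfy (1), so $U_{t+1}\ge q(1-C\epsilon)w$ on the whole interval.

Since $T\epsilon\to0$, induction gives $U_T\ge w/2$ with probability at least $1-N^{-2}$. On this event $U_T(x_1)\ge L^{-8}/2$. At least $NL^{-8}/4$ coordinates then satisfy $e^{-bx_1}|Z_T(i)|^2\ge L^{-8}/4$. As $x_1\ge-L$, Lemma A.1 applies. ∎

### A.4 Proof of Theorem 2.3

We first show $\liminf\gamma_N\ge\psi(s_0)/s_0$, in two cases.

**Lower Bound, Case 1: $s_*>2$.** Rescale $A$ so that $\psi(2)=0$, and choose $p>1$ with $\psi(2p)<0$. Here $b=1$, and $\varphi(x)=e^{-x}-e^{-px}$ satisfies $\mathcal S\varphi\ge\varphi$.

Let $x_1$ be the maximizer of $\varphi$, let $x_2=L/2$, and put $w=L^{-6}\varphi$ on $[x_1,x_2]$. The extension of $w$ is at least $(1-N^{-c})L^{-6}\varphi$ on all of $\mathbb R$. The hypotheses of Lemma 2.2 follow, so $\gamma_N\ge-CL^{-4}$.

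**Lower Bound, Case 2: $s_*\le2$.** The function $F(z)=\psi(s_*z)/z-\psi(s_*)$ is analytic near $1$, with
$$F(1)=F'(1)=0,\qquad F''(1)=s_*^2\psi''(s_*)>0 .$$
The function $\operatorname{Im}F(\rho+i\omega)/\omega$ is real analytic, is even in $\omega$, and equals $F'(\rho)$ at $\omega=0$. By the implicit function theorem, for small $\omega$ there is $\rho=1+O(\omega^2)$ such that
$$v:=-F(\rho+i\omega)=\tfrac12s_*^2\psi''(s_*)\,\omega^2+O(\omega^3)$$
is real. Multiply $A$ by $e^{(v-\psi(s_*))/s_*}$. Then $K\mathbb Ee^{(\rho+i\omega)\xi}=1$, so
$$\varphi(x)=e^{-\rho x}\sin(\omega x)\quad\text{satisfies}\quad\mathcal S\varphi=\varphi.\tag{3}$$

Given $\ell=L+O(\log L)$, take $\omega=\pi/\ell$ if $s_*<2$ and $\omega=\pi/(2\ell)$ if $s_*=2$. On $(0,\pi/\omega)$ both $\varphi$ and $e^{bx}\varphi$ are log-concave. The first has maximizer $x_1=1+o(1)$. The second has maximizer $x_2=\ell-1/(b-1)+o(1)$ if $b>1$, and $x_2=\ell+O(1)$ if $b=1$. On $[x_1,x_2]$,
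$$ce^{-x}/L\le\varphi(x)\le Ce^{-x}.$$

Choose $\ell=L-30\log L$ and $w=L^{-6}\varphi$ on $[x_1,x_2]$. The size conditions of Lemma 2.2 hold. The extension of $w$ is positive and dominates $L^{-6}\varphi$ on $[-\pi/\omega,2\pi/\omega]$. So for $x\in[x_1,x_2]$, by (H1),
$$\mathcal Sw(x)\ge w(x)-L^{-6}e^{-\rho x}K\,\mathbb E\big[e^{\rho\xi};|\xi|>\pi/\omega\big]\ge(1-N^{-c})\,w(x).$$
Apply Lemma 2.2 and undo the rescaling:
$$\gamma_N\ge\frac{\psi(s_*)}{s_*}-\frac{s_*\psi''(s_*)}2\,\omega^2-CL^{-3}.\tag{4}$$

**Upper Bound.** Write $|z|_p^p=N^{-1}\sum_i|z(i)|^p$ and $\bar z=N^{-1}\sum_iz(i)$. If $\mathbb E|P_rz|_p^p\le B|z|_p^p$ for all $z$, then iteration and Jensen's inequality give $\gamma_N\le(\log B)/(pr)$.

If $s_*\le1$, subadditivity of $|\cdot|^{s_*}$ gives this with $r=1$, $p=s_*$ and $B=e^{\psi(s_*)}$.

Otherwise put $p=s_0\in(1,2]$. We use the von Bahr–Esseen inequality: martingale differences satisfy $\mathbb E|\sum d_k|^p\le C\sum\mathbb E|d_k|^p$. On the $K$-ary tree with independent weights, let $A_u$ be the product along the path to $u$, and let $\mathcal Z_r=\sum_{|u|=r}A_u$. The inequality gives
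$$\|\mathcal Z_{r+1}-(K\mathbb EA)\mathcal Z_r\|_{L^p}\le Ce^{r\psi(p)/p}.\tag{5}$$
Hence $\|\mathcal Z_r\|_{L^p}\le Cre^{r\gamma_\infty}$ for $r\ge1$.

Now trace the ancestors of one coordinate through $r$ generations. Except on an event of probability $C_r/N$, they are distinct within each generation. On that exceptional event, each single ancestor at time $0$ is still uniform and independent of the weights. Therefore, with i.i.d. uniform indices $I_u$,
$$\mathbb E|P_rz|_p^p\le\mathbb E\Big|\sum_{|u|=r}A_uz(I_u)\Big|^p+\frac{C_r}N|z|_p^p .$$
Center each $z(I_u)$ and apply von Bahr–Esseen given the weights:
$$\mathbb E|P_rz|_p^p\le\Big(Ce^{r\psi(p)}+\frac{C_r}N\Big)|z|_p^p+C\,\mathbb E|\mathcal Z_r|^p\,|\bar z|^p .\tag{6}$$
We may thus take $B=Cr^pe^{pr\gamma_\infty}+C_r/N$. Letting $N\to\infty$ and then $r\to\infty$ gives $\limsup\gamma_N\le\gamma_\infty$.

**Lower Bound in the Coherent Phase.** It remains to treat $s_*>1$ with $\log(K|\mathbb EA|)>\psi(p)/p$, where $p=s_0$. Rescale so that $K\mathbb EA=1$. Then $\psi(p)<0$, and (5) shows that $\mathbb E|\mathcal Z_r|^p$ is bounded in $r$.

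Take $Z_0=\mathbf 1$, $T=\lfloor L^2\rfloor$ and $h=\max_{t\le T}\mathbb E|Z_t|_p^p<\infty$. The mean $\bar Z_t$ is a martingale whose increments are averages of $N$ conditionally independent centered terms. Thus
$$\mathbb E|\bar Z_t-1|^p\le CTN^{1-p}h\qquad(t\le T).$$
Fix $r$ so that the first coefficient in (6) is at most $1/2$ for large $N$. Then $h\le C+h/2+CTN^{1-p}h$, so $h\le C$.

With probability $1-O(1/L)$, we therefore have $|\bar Z_T|\ge1/2$ and $|Z_T|_p^p\le L$. By Hölder's inequality, at least a fraction $L^{-C}$ of the coordinates then have modulus at least $1/4$. Lemma A.1 gives $\liminf\gamma_N\ge0$, as required.

**Distinct Positions.** The event of a repeated parent in a row has probability $O(1/N)$ and is independent of each single parent. Also
$$1-e^{-\lambda|\sum_jx_j|^2}\le K\sum_j\big(1-e^{-\lambda|x_j|^2}\big).$$
Conditioning on no repeat therefore subtracts at most $C\,\mathcal SU_t/N$ from the lower bound of Lemma 2.1, which A.3 absorbs. It can only increase the marking probability in A.2, and it changes (6) by a bounded factor. The rest of the proof is unchanged. ∎

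## B Proof of the Logarithmic Law (Theorem 3.1)

The lower bound on $\gamma_N$ is (4). For the upper bound, put
$$D=20\log L,\qquad y=L+4D,\qquad \ell=y+2D,\qquad T=\lfloor L^5\rfloor .$$
Choose $\omega$ from this $\ell$ and rescale $A$ as in Case 2 of A.4. It suffices to prove $\gamma_N\le CL^{-4}$ for the rescaled matrices.

Let $\Phi=e^{2D}\varphi$, with $\varphi$ as in (3). On $[1,y+D]$, the function $e^{bx}\Phi(x)$ is increasing and
$$ce^{2D-x}/L\le\Phi(x)\le Ce^{2D-x}.$$
In particular $\Phi\ge1$ on $[1,D+1]$.

Fix a unit vector $Z_0$. Let $E_t$ be the event that $s_*\log|Z_k(i)|\le y-D$ for all $i$ and all $k\le t$. Put
$$u_t(x)=\mathbb E[U_t(x);E_t],\qquad q_t=\max\Big(1,\ \sup_{[1,y]}u_t/\Phi\Big).$$
Then $q_0=1$. By the symmetric case of Lemma 2.1,
$$u_{t+1}\le\mathbb E[U_{t+1};E_t]\le\mathcal Su_t .$$

On $E_t$, the inequality $r\le(1+r)(1-e^{-r})$ gives
$$U_t(x)\le(1+e^{-D})\,e^{-b(x-y)}\,U_t(y)\qquad(x\ge y).$$
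Hence $u_t\le(1+e^{-D})q_t\Phi$ on $[1,y+D]$, and $u_t(x)\le Cq_te^{2D-x}$ on all of $\mathbb R$.

For $x\in[D+1,y]$, split the expectation in $\mathcal Su_t(x)$ at $|\xi|=D$ and use $\mathcal S\Phi=\Phi$:
$$\mathcal Su_t(x)\le(1+e^{-D})q_t\Phi(x)+Cq_te^{2D-x}\,\mathbb E\big[e^\xi+e^{\rho\xi};|\xi|>D\big].$$
The last expectation is at most $Ce^{-D/2}$ by (H1). So the right side is at most $(1+L^{-6})q_t\Phi(x)$. On $[1,D+1]$ we have $u_{t+1}\le1\le\Phi$. Thus $q_{t+1}\le(1+L^{-6})q_t$, and $q_t\le2$ for $t\le T$.

A coordinate violating $E_{t+1}$ contributes at least $1/(2N)$ to $U_{t+1}(y-D)$. Therefore
$$\mathbb P(E_t\setminus E_{t+1})\le CN\Phi(y-D)\le Ce^{-D},$$
and $\mathbb P(E_T^c)\le CL^{-15}$. Since $\mathbb E\|Z_T\|_2^2\le C^T$, Cauchy–Schwarz gives
$$\mathbb E\log\|Z_T\|_2\le CL+CT\sqrt{\mathbb P(E_T^c)}\le CL .$$

Finally, average over $Z_0$ uniform on the unit sphere. For any fixed matrix $P$, projection on its top singular vector gives
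$$\mathbb E\log\|PZ_0\|_2\ge\log\|P\|-CL.\tag{7}$$
Thus $T\gamma_N\le\mathbb E\log\|P_T\|\le CL$. ∎

## C Proof of the Power Law (Theorem 3.2)

### C.1 Preliminaries

We use three known facts about the fixed-point equations of Section 3.2.

1. Since $\psi'(2)<0$, the mean-one solutions $Y,Y'$ exist as martingale limits (Kahane & Peyrière, 1976; Biggins, 1977). By von Bahr–Esseen, they have finite $p$-th moments whenever $1<p\le2$ and $p<\beta$.
2. Since $|A|$ has a finite negative moment, so does $Y$ (Liu, 2001). Thus $\phi(u):=\mathbb Ee^{-uY}\le Cu^{-c}$.
3. Let $\beta\le2$. The law of $\log|A|$ is non-arithmetic by (H2). Hence $\mathbb P(Y>x)\sim c_Yx^{-\beta}$ with $c_Y=g/(2\beta\psi'(2\beta))$ (Guivarc'h, 1990; Jelenković & Olvera-Cravioto, 2012).

Define
$$\zeta(u)=\phi(u)-1+u,\qquad \varepsilon_N=N\zeta(1/N)\asymp\mathbb E[Y\min(1,Y/N)],\qquad\theta=\min(\beta,2).$$
From $\zeta(u)=\int_0^\infty u(1-e^{-ux})\,\mathbb P(Y>x)\,dx$ we get, as $u\to0$,
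$$\zeta(u)\sim\begin{cases}c_Y\,\Gamma(2-\beta)\,u^\beta/(\beta-1),&\beta<2,\\ c_Y\,u^2\log(1/u),&\beta=2,\\ \tfrac12\mathbb EY^2\,u^2,&\beta>2 .\end{cases}\tag{8}$$
In particular $c/N\le\varepsilon_N\le N^{-c}$. Since $\zeta(u)/u$ increases and $\zeta(u)/u^2$ decreases, $\zeta(ru)\le(r+r^2)\zeta(u)$ for all $r>0$.

We now act on real row vectors. Under $m\mapsto mM$, coordinate $i$ emits $K$ *pieces* $m_iA_{i,j}$. Each piece falls into one of $N$ uniformly chosen boxes, and pieces in the same box are added. Put
$$J(m)=\prod_i\phi(m_i^2),\qquad \Delta(m)=\mathbb EJ(mM)-J(m),\qquad n(m)=\sum_i\min(1,m_i^2).$$
Jensen's inequality and log-convexity of $\phi$ give $e^{-\|m\|_2^2}\le J(m)\le\phi(\|m\|_2^2)$.

### C.2 The Loss in One Generation

**Lemma C.1.** *With $n=n(m)$, we have $0\le\Delta(m)\le C\varepsilon_N\,ne^{-cn}$.*

*Proof.* For box $k$, with $a$ ranging over its pieces, put
$$\phi_k=\mathbb E_\pm\,\phi\Big(\big(\textstyle\sum_a\pm a\big)^2\Big),\qquad \phi_k^0=\prod_a\phi(a^2),$$
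where $\mathbb E_\pm$ averages over independent signs. By symmetry of $A$, $\mathbb EJ(mM)=\mathbb E\prod_k\phi_k$. By the equation for $Y$, $J(m)=\mathbb E\prod_k\phi_k^0$.

Convexity and log-convexity give $\phi_k\ge\phi(\sum_aa^2)\ge\phi_k^0$. Telescoping the products and using exchangeability of the boxes,
$$N\,\mathbb E\Big[(\phi_1-\phi_1^0)\prod_{k\ne1}\phi_k^0\Big]\le\Delta(m)\le N\,\mathbb E\Big[(\phi_1-\phi_1^0)\prod_{k\ne1}\phi_k\Big].\tag{9}$$

Let $W=\sqrt{2Y}\,G$, with independent factors, so that $\phi(x^2)=\mathbb E\cos(xW)$. With $d_a=1-\cos(aW)$,
$$\phi_1=\mathbb E_W\prod_a(1-d_a),\qquad \phi_1^0\ge1-\sum_a\mathbb E_Wd_a .$$
Since $|1-d_a|\le1$, we have $\prod_a(1-d_a)\le1-\sum_ad_a+\sum_{\{a,a'\}}d_ad_{a'}$, the last sum being over pairs of distinct pieces.

Put $y_a=\min(1,a^2)$. For any $u\in(0,1]$,
$$d_a\le2(1+y_a/u)\min\big(1,(1+W^2)u\big),$$
and
$$\mathbb E\min\big(1,(1+W^2)u\big)^2\le Cu^2+C\,\mathbb E\min(1,uY)^2\le C\zeta(u).$$
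Therefore
$$\phi_1-\phi_1^0\le C\zeta(u)\sum_{\{a,a'\}\text{ in box }1}(1+y_a/u)(1+y_{a'}/u).\tag{10}$$

Condition on the values of two specified pieces and on both falling in box 1. Take the $\lfloor N/2\rfloor$ coordinates with largest $|m_i|$, omit the sources of these two pieces, and reveal the first piece of each in turn. With probability at least $1/2$, such a piece $a$ falls in a box $k\neq1$ not yet used. In that case $\phi_k\le(1+\phi(a^2))/2$, whatever else falls there. So the conditional expectation of $\prod_{k\ne1}\phi_k$ is at most
$$\prod_{\text{revealed }i}\big(1-c\min(1,m_i^2)\big)\le Ce^{-cn}.$$

Take $u=n/N$. Summing over all $KN$ pieces, $\sum_a\mathbb E(1+y_a/u)\le CN$. Two specified pieces fall in box 1 with probability $N^{-2}$. So (9) and (10) give
$$\Delta(m)\le CN\zeta(n/N)e^{-cn}\le C\varepsilon_N(n+n^2)e^{-cn}.$$
Decreasing $c$ completes the proof. ∎

For a unit vector $m$, let $\nu_m$ be the symmetrized empirical law of the numbers $\sqrt Nm_i$. Suppose $\nu_m\to\nu$ weakly as $N\to\infty$, where $\nu$ has second moment $1$.

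By the Poisson limit for binomial sampling, the contents of any two boxes, scaled by $\sqrt N$, converge to independent samples of $\Pi$ copies of $AX$, with $X\sim\nu$. Hence the empirical law of $\sqrt N\,mM$ converges in probability to the law $\mathcal T\nu$ of $\sum_{j\le\Pi}A_jX_j$.

This law has second moment $1$, and $\mathbb E\|mM\|_2^2=1$. Fatou's lemma therefore gives $\|mM\|_2\to1$ in probability. In summary,
$$\nu_m\to\nu\quad\Longrightarrow\quad\nu_{mM/\|mM\|_2}\to\mathcal T\nu\ \text{ in probability}.\tag{11}$$
The law $\nu_*$ of $\sqrt{Y'}\,G$ is a fixed point of $\mathcal T$.

**Lemma C.2.** *If $\nu_m\to\nu_*$, then $\Delta(\sqrt\lambda\,m)/\varepsilon_N\to H\lambda^\theta e^{-\lambda}$ for each $\lambda>0$, where*
$$H=g'\,\mathbb E|G|^{2\beta}\quad(\beta\le2),\qquad H=3-1/\mathbb EY^2\quad(\beta>2).$$

*Proof.* Apply (9) to $\sqrt\lambda\,m$. Convergence of second moments implies $\|m\|_\infty\to0$. So $\sum_aa^2\to\lambda$ and $\max_a|a|\to0$ in probability, where $a$ ranges over all pieces. Thus $\prod_k\phi_k^0\to e^{-\lambda}$, and Lemma C.1 gives the same limit for $\prod_k\phi_k$. Since $\phi_1,\phi_1^0\to1$, both products in (9) tend to $e^{-\lambda}$ in probability.

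Write the pieces in box 1 as $\sqrt{\lambda/N}\,x_j$. By (8), for any fixed number of pieces and locally uniformly in their values,
$$\frac{\phi_1-\phi_1^0}{\zeta(1/N)}\to\lambda^\theta\Big(\mathbb E_\pm\big|\textstyle\sum_j\pm x_j\big|^{2\theta}-\sum_j|x_j|^{2\theta}-\dfrac{2}{\mathbb EY^2}\sum_{j<k}x_j^2x_k^2\Big).\tag{12}$$
The last term is zero when $\beta\le2$.

By (10) with $u=1/N$, the left side is at most $C_\lambda\sum_{j<k}(1+x_j^2)(1+x_k^2)$. This sum converges in law. Its mean is at most $(K+1)^2/2$, which is the mean of its Poisson limit. It is therefore uniformly integrable, and we may take expectations in (12), with $\Pi$ pieces $x_j=A_j\sqrt{Y_j'}\,G_j$.

For $\beta\le2$, integrating first over the Gaussians gives $g'\,\mathbb E|G|^{2\beta}$. For $\beta>2$, the bracket equals $(6-2/\mathbb EY^2)\sum_{j<k}x_j^2x_k^2$, and this sum has mean $1/2$. ∎

### C.3 The Shape of a Typical Generation

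Let $m_t=m_0M_1\cdots M_t$ with $m_0\neq0$, and put $\hat m_t=m_t/\|m_t\|_2$. By (2), $m_t\ne0$ almost surely.

**Lemma C.3.** *Uniformly in $m_0$ and $t\ge L^2$, we have $\mathbb P(\|\hat m_t\|_\infty^2>N^{-c})\le N^{-c}$, and $\nu_{\hat m_t}\to\nu_*$ in probability.*

*Proof.* Fix $1<p<\theta$. Put $Q_t=\|m_t\|_2^2$ and $S_t=N^{p-1}\sum_i|m_t(i)|^{2p}$. Then $Q_t$ is a martingale.

Since $2<2p<4$, all real $x,y$ satisfy
$$\tfrac12\big(|x+y|^{2p}+|x-y|^{2p}\big)\le|x|^{2p}+|y|^{2p}+C|x|^{2p-2}y^2 .$$
By induction and Jensen's inequality, independent symmetric variables satisfy
$$\mathbb E\Big|\sum_jX_j\Big|^{2p}\le\sum_j\mathbb E|X_j|^{2p}+C\Big(\sum_j\mathbb EX_j^2\Big)^p .$$
Applied in each box, this gives
$$\mathbb E[S_{t+1}\mid m_t]\le e^{\psi(2p)}S_t+CQ_t^p .$$

Start from $Q_0=1$, so that $S_0\le N^{p-1}$. Choose $r=O(L)$ with $e^{r\psi(2p)}N^{p-1}\le1$. For $R\ge1$,
$$\mathbb E\big[S_r;\max_{k<r}Q_k\le R\big]\le CR^p,\qquad \mathbb P\big(\max_{k<r}Q_k>R\big)\le1/R .$$
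Also, by Lemma C.1,
$$e^{-1}\,\mathbb P(Q_r<1/R)\le\mathbb EJ(\sqrt R\,m_r)\le\phi(R)+Cr\varepsilon_N .$$
Combine these bounds and apply them from time $t-r$. For every $t\ge r$,
$$\mathbb P\big(S_t/Q_t^p>R^{2p+1}\big)\le CR^{-c}+N^{-c}.\tag{13}$$
Since $\|\hat m_t\|_\infty^{2p}\le N^{1-p}S_t/Q_t^p$, taking $R$ to be a small power of $N$ proves the first claim.

For the second, let $\mathcal K_R$ be the set of symmetric laws with second moment $1$ and $2p$-th moment at most $R^{2p+1}$. This set is weakly compact. On characteristic functions,
$$\widehat{\mathcal T\nu}(x)=\exp\big(-K(1-\mathbb E\hat\nu(Ax))\big).$$
So $\mathcal T$ contracts the distance $\sup_x|\hat\nu(x)-\hat\nu'(x)|/|x|^{2p}$ of Gabetta et al. (1995) by the factor $e^{\psi(2p)}<1$. The distance to $\nu_*$ is bounded on $\mathcal K_R$, so $\mathcal T^j\nu\to\nu_*$ uniformly there.

By (13), $\nu_{\hat m_{t-j}}\in\mathcal K_R$ except with probability $CR^{-c}+o(1)$. On this event, compactness and $j$ applications of (11) show that the Lévy distance between $\nu_{\hat m_t}$ and $\mathcal T^j\nu_{\hat m_{t-j}}$ tends to $0$ in probability. Let $N$, then $j$, then $R$ tend to infinity. ∎

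### C.4 Summing over Generations

Let $V(m)=\mathbb E\log\sum_im_i^2Y_i$, with $Y_i$ independent copies of $Y$. By concavity,
$$\mathbb E\log Y\le V(m)-\log\|m\|_2^2\le0 .$$
The identity $\log x=\int_0^\infty(e^{-\lambda}-e^{-\lambda x})\,d\lambda/\lambda$ gives
$$\mathcal D(m):=V(m)-\mathbb EV(mM)=\int_0^\infty\Delta(\sqrt\lambda\,m)\,\frac{d\lambda}\lambda .$$
This quantity is invariant under scaling of $m$. Take $m_0$ uniform on the unit sphere. Telescoping and (7) yield
$$-2\gamma_N=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathcal D(\hat m_t).\tag{14}$$

Let $m$ be a unit vector. By (2),
$$\Delta(\sqrt\lambda\,m)\le\mathbb E\,\phi(\lambda\|mM\|_2^2)\le C(N/\lambda)^c .$$
So for a suitable constant $C_1$, the range $\lambda>N^{C_1}$ contributes $o(\varepsilon_N)$ to $\mathcal D(m)$. For $\lambda\le1$ we have $n(\sqrt\lambda\,m)=\lambda$. Lemma C.1 therefore gives $\mathcal D(m)\le CL\varepsilon_N$ for every $m$. The exceptional event in Lemma C.3 thus contributes $o(\varepsilon_N)$ to (14).

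Off that event, $n(\sqrt\lambda\,\hat m_t)\ge\min(\lambda,N^c)$. By Lemma C.1, the range $N^c<\lambda\le N^{C_1}$ is negligible, and for $\lambda\le N^c$,
$$\Delta(\sqrt\lambda\,\hat m_t)\le C\varepsilon_N\min(\lambda,e^{-c\lambda}).$$
So $\mathcal D(\hat m_t)/\varepsilon_N$ is bounded there. By Lemmas C.2 and C.3 and dominated convergence, it tends in probability to
$$\int_0^\infty H\lambda^{\theta-1}e^{-\lambda}\,d\lambda=H\,\Gamma(\theta),$$
uniformly in $t\ge L^2$. Equation (14) now gives
$$-\gamma_N\sim\tfrac12H\,\Gamma(\theta)\,\varepsilon_N .$$

It remains to insert (8). For $\beta<2$, use $\Gamma(\beta)\Gamma(2-\beta)/(\beta-1)=\pi/\sin(\pi(\beta-1))$. For $\beta=2$, expanding the squares gives $g=(K-1)/K$ and $g'=1$. For $\beta>2$, squaring the equation for $Y$ gives $\mathbb EY^2=(K-1)/(K-\kappa)$. These yield the three constants of Theorem 3.2. ∎
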